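\documentclass[12pt]{amsart}

\usepackage{a4}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Sym{\mathbb{S}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\K{\mathbf{K}}
\def\bS{\mathbf{S}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\cD{\mathcal{D}}
\def\tr{\operatorname{tr}}

\title[Semidefinite approximation of semi-infinite constraints]{The size exponent $p/4+O(1)$ for semidefinite approximation of linear semi-infinite polynomial constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\Y$ be a compact semi-algebraic set of dimension $p$ and let $g$ be a polynomial that is affine in $\x$. We ask how large a semidefinite program must be in order to replace the constraint
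\[g(\x,\y)\,\leq\,0\quad\forall\,\y\in\Y,\qquad \x\in[-1,1]^n,\]
with error at most $\epsilon$. Size means the total number of entries of the semidefinite blocks, the data are fixed, and $\epsilon\to0$. First, size $O(\epsilon^{-p/4})$ always suffices. This is the square root of the number of points that a discretization of $\Y$ may require. Second, for every $\Y$ of dimension $p\geq14$, if $\x$ is the vector of coefficients of a quartic in $\y$, then every such semidefinite program has size at least $c\,\epsilon^{-(p-13)/4}$, whatever auxiliary variables it uses. The worst-case exponent is thus determined, for every index set, up to the additive constant $13/4$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the semi-infinite problem
\begin{equation}
\label{defP}
\P:\qquad f^*:=\min_{\x\in\X}\,\{f(\x)\,:\,g(\x,\y)\leq0\ \ \forall\,\y\in\Y\},
\end{equation}
in which $f,g$ are polynomials, $\X=[-1,1]^n$, and the index set $\Y\subset\R^q$ is compact and semi-algebraic, of dimension $p$. The constraint reads $\Phi(\x)\leq0$, where
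\[\Phi(\x):=\max\,\{g(\x,\y)\,:\,\y\in\Y\}.\]

The classical way to make $\P$ finite is to keep finitely many points of $\Y$. To guarantee an error $\epsilon$ on $\Phi$ one may need $\epsilon^{-p/2}$ points, up to a constant factor (Remark \ref{grid}). Lasserre \cite{lasserre} proposed to dispense with the grid and to bound $\Phi$ from above by sums of squares certificates, that is, by semidefinite programming. This raises a basic question: {\it how much can semidefinite programming save over discretization?} Convergence rates of particular hierarchies, such as those in \cite{degree}, do not settle it, because a different formulation might do far better. For instance, auxiliary variables reduce the size of polyhedral approximations of a Euclidean ball from a power of $1/\epsilon$ to $O(\log(1/\epsilon))$ \cite{btn}.

Two lines of work apply to all semidefinite formulations. Scheiderer \cite{scheiderer} proved that many cones of nonnegative polynomials have no exact semidefinite description, and Fawzi \cite{fawzi} did the same for separable states. Lee, Raghavendra and Steurer \cite{lrs} proved size lower bounds that grow with the dimension. These were recently strengthened in \cite{kothari,pelleriti} and applied to approximations of separable states in \cite{gharibian}. The results of the first kind are qualitative, and those of the second kind stay bounded when the dimension is fixed and $\epsilon\to0$.

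\subsection*{Contribution}
We answer the question, up to an additive constant in the exponent, in the following setting:
\begin{itemize}
\item $g$ is affine in $\x$ and $\Y$ does not depend on $\x$;
\item one semidefinite feasible set must serve for all objectives $f$;
\item a program with blocks of orders $N_1,\ldots,N_R$ has size $\sum_iN_i^2$. Up to a factor two, this is its number of scalar unknowns in standard form.
\end{itemize}
We prove that for every $\Y$ of dimension $p\geq14$, the least size needed for accuracy $\epsilon$ lies, in the worst case over $g$, between
\[c\,\epsilon^{-(p-13)/4}\qquad\mbox{and}\qquad C\,\epsilon^{-p/4}.\]
The upper bound holds for all $p\geq 1$ and all degrees, and uses blocks of bounded order. The lower bound holds already in degree four and allows blocks of any order. So, up to an additive constant, semidefinite programming halves the exponent of discretization and cannot do more.

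The upper bound comes from a uniform sums of squares certificate for cubic Taylor polynomials. It is modelled on the theorem of Fefferman and Phong \cite{fp} that nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions. Related certificates, with a regularization weight that depends on the coefficients, appear in \cite{ahmadi,cartis}. Subdividing the index set of a robust semidefinite program is an established idea; see \cite{oishi}.

The lower bound is the main part. It starts from the factorization of slack functions \cite{yannakakis,gpt} and a variant of the rescaling in \cite{bdp}. As in \cite{scheiderer}, the obstruction is a family of translates of a nonnegative form that is not a sum of squares. We compose this form with an inner product, in the manner of lifting theorems in communication complexity \cite{goos}. The new step is an induction that removes the coordinates of $\y$ one at a time and gains the optimal factor at each removal. It replaces a matrix factor by the square of a difference of square roots of two of its translates. This is a matrix counterpart of the Hellinger distance, whose use in lower bounds we take from \cite{baryossef}.

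\section{Notation, definitions and preliminary results}

We write $\Sym^N_+$ for the cone of real positive semidefinite matrices of order $N$, and $\langle A,B\rangle=\tr(AB^T)$. For a matrix-valued function, $\Vert A\Vert^2:=\int\langle A,A\rangle$; the same notation is used for the $L_2$-norm of a scalar function. The Euclidean norm of a vector $h$ is $|h|$. For a symmetric matrix $A$ we put $|A|:=(A^2)^{1/2}$. The sums of squares of degree at most four in the variables $h$ form a closed convex cone, denoted $\Sigma[h]_4$.

Every semi-algebraic subset of $\R^a\times\R^b$ has a semi-algebraic, hence Borel, section over its projection on $\R^a$ \cite[Chapter 6]{dries}. We refer to this as {\it semi-algebraic choice}.

For $t\in\R$ let
\[\K_t:=\{\x\in\X\,:\,\Phi(\x)\leq t\},\]
so that $\K_0$ is the feasible set of $\P$.

\begin{defn}
A {\it semidefinite description} of $\bS\subset\R^n$ is a representation
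\begin{equation}
\label{description}
\bS=\pi\big(\mathcal{L}\cap(\Sym^{N_1}_+\times\cdots\times\Sym^{N_R}_+)\big),
\end{equation}
with $\mathcal{L}$ an affine subspace and $\pi$ an affine map. Its {\it size} is $\sum_iN_i^2$. The set $\bS$ is an {\it $\epsilon$-approximation} if $\K_{-\epsilon}\subseteq\bS\subseteq\K_\epsilon$.
\end{defn}

This covers both inner and outer approximations. It also covers subsets of $\X$ defined by linear matrix inequalities with any number of auxiliary variables: take as blocks the values of the matrix pencils and the $2n$ numbers $1\pm x_i$.

\subsection*{Factorizations}
The first lemma is the standard one of \cite{yannakakis,gpt}.

\begin{lemma}
\label{factor}
Let $g$ be affine in $\x$. Let $\bS\neq\emptyset$ be given by (\ref{description}) and suppose that $\Phi\leq\epsilon$ on $\bS$. Put $N_0:=1$. Then there are Borel maps $A_i:\bS\to\Sym^{N_i}_+$ and $B_i:\Y\to\Sym^{N_i}_+$ such that
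\[\epsilon-g(\x,\y)=\sum_{i=0}^R\langle A_i(\x),B_i(\y)\rangle,\qquad \x\in\bS,\ \y\in\Y.\]
\end{lemma}

\begin{proof}
Replace the cone in (\ref{description}) by its smallest face containing its intersection with $\mathcal{L}$. This face is a product of semidefinite cones of no larger orders, and $\mathcal{L}$ meets its relative interior. For each $\y$, the affine function $A\mapsto\epsilon-g(\pi(A),\y)$ is nonnegative on the intersection. By conic duality it equals $B_0+\sum_{i\geq1}\langle A_i,B_i\rangle$ there, with $B_0\geq0$ and $B_i\succeq0$. Take $A_0(\x)=1$ and let $(A_i(\x))_{i\geq1}$ be a preimage of $\x$. Semi-algebraic choice gives measurability.
\end{proof}

The next lemma, a variant of the rescaling theorem of \cite{bdp}, bounds the norms of the factors in terms of their order.

\begin{lemma}
\label{rescale}
Let $\Omega_1,\Omega_2$ be finite measure spaces, let $A:\Omega_1\to\Sym^N_+$ and $B:\Omega_2\to\Sym^N_+$ be measurable, and suppose that $\Psi(a,b):=\langle A(a),B(b)\rangle$ is bounded. After discarding a null set from each space, $\Psi$ has a factorization of the same kind with
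\[\Vert A\Vert^2\leq N\Vert\Psi\Vert,\qquad\Vert B\Vert^2\leq N\Vert\Psi\Vert.\]
\end{lemma}

\begin{proof}
If some vector $e\neq0$ lies in the kernel of $A$ almost everywhere, or in that of $B$, compress both maps to $e^\perp$. This lowers the order and preserves $\Psi$. So we may assume that there is no such vector. Then $\int B/(1+\tr B)$ is positive definite. Its inner product with $A(a)$ is bounded, so $A$ is bounded. Likewise $B$ is bounded, and $\int A$, $\int B$ are positive definite. Hence the function
\[P\ \mapsto\ \int\langle A,P\rangle^2+\int\langle B,P^{-1}\rangle^2\]
has compact sublevel sets on the positive definite cone, and it attains its minimum. Replacing $A,B$ by $P^{1/2}AP^{1/2}$ and $P^{-1/2}BP^{-1/2}$, we may assume that the minimizer is $I$. The first-order condition is
\[\int(\tr A)\,A=\int(\tr B)\,B=:Q.\]
Let $t:=\tr Q=\int(\tr A)^2=\int(\tr B)^2$. By the Cauchy--Schwarz inequality,
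\[\frac{t^2}{N}\leq\tr Q^2=\iint\tr A(a)\,\tr B(b)\,\Psi(a,b)\leq t\,\Vert\Psi\Vert.\]
Finally $\Vert A\Vert^2\leq t$ and $\Vert B\Vert^2\leq t$, because the matrices are positive semidefinite.
\end{proof}

\subsection*{Square roots}

\begin{lemma}
\label{roots}
Let $A_0,A_1,P,H\in\Sym^N_+$ satisfy $-(P+H)\preceq A_0-A_1\preceq P+H$. Then there are $N\times N$ matrices $W_0,W_1,E,F$, depending measurably on the data, such that
\begin{gather*}
W_0W_0^T=A_0,\qquad W_1W_1^T=A_1,\qquad W_0-W_1=E+F,\\
EE^T\preceq P,\qquad FF^T\preceq H.
\end{gather*}
\end{lemma}

\begin{proof}
Suppose first that $P+H$ is invertible. After a congruence we may assume $P+H=I$. Let $W_i:=A_i^{1/2}$. The square root is operator monotone, so $W_0\preceq(A_1+I)^{1/2}\preceq W_1+I$, and similarly $W_1\preceq W_0+I$. Thus $(W_0-W_1)^2\preceq I$. Put $E:=P(W_0-W_1)$ and $F:=H(W_0-W_1)$. Then $EE^T\preceq P^2\preceq P$ and $FF^T\preceq H^2\preceq H$.

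In general, replace $P$ by $P+tI$ and let $t\downarrow0$ along a subsequence; the four matrices stay bounded. Semi-algebraic choice gives measurability.
\end{proof}

\subsection*{An extremal quartic}
From now on,
\[M(h):=h_4^4+h_1^2h_2^2+h_2^2h_3^2+h_3^2h_1^2-4h_1h_2h_3h_4,\qquad h\in\R^4.\]

\begin{theorem}[Choi and Lam \cite{choilam}]
\label{extremal}
The form $M$ is nonnegative and is not a sum of squares. Every quartic form $M'$ with $0\leq M'\leq M$ is a multiple of $M$.
\end{theorem}

We need only the following consequence.

\begin{lemma}
\label{twopoints}
Let $d=(0,0,0,\tau)$ with $\tau>0$. If a polynomial $\beta$ satisfies
\[\beta(h)^2\leq M(h)\,M(h-d)\qquad\forall\,h\in\R^4,\]
then $|\beta(h)|\leq C\tau|h|^3$ for all $h$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The polynomial $\beta$ has degree at most four and is $O(|h|^2)$ at the origin. Write $\beta=\beta_2+\beta_3+\beta_4$ in homogeneous parts. Letting $h\to0$ along rays gives $\beta_2^2\leq\tau^4M$. By Theorem \ref{extremal}, $\beta_2^2$ is a multiple of $M$, and therefore $\beta_2=0$. So $\beta$ vanishes to order three at $0$. By the same argument it vanishes to order three at $d$. Its restriction to the line $\R d$ is then zero, and in particular $\beta_4(d)=0$.

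Letting $h\to\infty$ along rays gives $|\beta_4|\leq M$. Theorem \ref{extremal}, applied to $(M+\beta_4)/2$, shows that $\beta_4$ is a multiple of $M$. Since $M(d)>0$, we get $\beta_4=0$. Thus $\beta$ is a cubic form. On the sphere $|h|=\tau$ the hypothesis gives $|\beta|\leq C\tau^4$, and the claim follows by homogeneity.
\end{proof}

\section{Main result}

\begin{theorem}
\label{main}
Let $\Y\subset\R^q$ be a compact semi-algebraic set of dimension $p\geq1$.

{\rm (a)} For every polynomial $g$ that is affine in $\x$ there is a constant $C$ with the following property. For each $\epsilon\in(0,1]$, some set $\bS$ with $\K_{-\epsilon}\subseteq\bS\subseteq\K_0$ has a semidefinite description of size at most
\[C\,\epsilon^{-p/4},\]
in which all blocks have order at most $\binom{p+2}{2}$.

{\rm (b)} Let $p\geq14$, $D\geq4$, and $g(\x,\y)=\sum_{\alpha}x_\alpha\y^\alpha$, the sum being over all monomials of degree at most $D$. There are $c,\epsilon_0>0$ such that for $0<\epsilon\leq\epsilon_0$, every semidefinite description of an $\epsilon$-approximation has size at least
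\[c\,\epsilon^{-(p-13)/4}.\]
The same holds for every set $\bS\supseteq\K_{-\epsilon}\cap\frac12\X$ on which $\Phi\leq\epsilon$.
\end{theorem}

The constants depend on $\Y$ and $g$. Part (a) is proved in \S\ref{local}--\ref{upper} and part (b) in \S\ref{pairs}--\ref{lower}.

\subsection{A local certificate}
\label{local}

\begin{lemma}
\label{cubic}
For every $p$ there is a constant $C_p$ with the following property. If $T$ is a polynomial of degree at most three, $\Lambda\geq0$, and $T(h)+\Lambda|h|^4\geq0$ on $\R^p$, then $T+C_p\Lambda|h|^4\in\Sigma[h]_4$.
\end{lemma}

\begin{proof}
By duality it suffices to prove $L(T)+C_p\Lambda L(|h|^4)\geq0$ for every linear functional $L$ on quartics that is nonnegative on $\Sigma[h]_4$. By density we may assume that $L$ is positive on nonzero squares and that $L(1)=1$. We construct a probability measure $\mu$ that agrees with $L$ in degrees at most three and satisfies $\int|h|^4d\mu\leq C_pL(|h|^4)$. This is enough, because then
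\[L(T)=\int T\,d\mu\geq-\Lambda\int|h|^4\,d\mu\geq-C_p\Lambda L(|h|^4).\]

In this proof all bounds depend only on $p$. After a dilation, $L(|h|^4)=1$. The Cauchy--Schwarz inequality for $L$ gives $L(|h|^2)\leq1$ and bounds all moments of order at most four. Translate by the mean, which has norm at most one, and rotate. The moments remain bounded, and now
\[L(h)=0,\qquad L(hh^T)=\Delta:={\rm diag}(s_1^2,\ldots,s_p^2),\qquad0<s_1\leq\cdots\leq s_p\leq1.\]
It remains to match the moments of order at most three by a measure with bounded fourth moment.

For $i\leq j\leq l$ we have $|L(h_ih_jh_l)|\leq s_iL(h_j^2h_l^2)^{1/2}$. Grouping entries by their smallest index, we can write $L(h^{\otimes3})=\sum_is_i\Theta_i$, where $\Theta_i$ is a bounded symmetric tensor on ${\rm span}(e_i,\ldots,e_p)$. Expand each $\Theta_i$ in a fixed basis of cubes of unit vectors of that subspace, changing the signs of the vectors where necessary. This gives a finite sum
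\[L(h^{\otimes3})=\sum_\nu c_\nu t_\nu\,v_\nu^{\otimes3},\qquad c_\nu\geq0,\quad\sum_\nu c_\nu\leq\rho,\]
where $\rho\geq1$ depends only on $p$, $|v_\nu|=1$, $t_\nu\in\{s_1,\ldots,s_p\}$, and $t_\nu^2v_\nu v_\nu^T\preceq\Delta$. Put
\[a_\nu:=\frac{\rho\,v_\nu}{t_\nu},\qquad\mu_1:=\sum_\nu\frac{c_\nu t_\nu^4}{6\rho^3}\,(\delta_{2a_\nu}+2\delta_{-a_\nu}).\]
The measure $\mu_1$ has mass at most $1/2$, first moments zero, and the same third moments as $L$. Moreover
\[\int hh^Td\mu_1=\frac1\rho\sum_\nu c_\nu t_\nu^2v_\nu v_\nu^T\preceq\Delta,\qquad\int|h|^4d\mu_1=3\rho\sum_\nu c_\nu\leq3\rho^2.\]
To obtain $\mu$, add the multiple of a centered, possibly degenerate, Gaussian measure that supplies the missing mass and second moments. Its odd moments vanish and its covariance is at most $2I$, so its fourth moment is bounded.
\end{proof}

\subsection{A fourth-order approximation of $\Phi$}
\label{upper}
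There are finitely many smooth maps $\psi_j:\R^p\to\R^q$, $2\pi$-periodic in each variable, whose images have union $\Y$. For $\Y=[-1,1]^p$ one takes the cosine of each coordinate. In general, the uniformization theorem \cite[Theorem 0.1]{bm} states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. Here the manifold is compact. Cover it by finitely many closed coordinate cubes and parametrize each cube by cosines.

Let $g$ be any polynomial, and let $h\mapsto T_{j,\theta}(\x,h)$ be the Taylor polynomial of degree three of $h\mapsto g(\x,\psi_j(\theta+h))$ at $h=0$. By periodicity there is $\Lambda>0$ such that
\begin{equation}
\label{taylor}
|g(\x,\psi_j(\theta+h))-T_{j,\theta}(\x,h)|\leq\Lambda|h|^4
\end{equation}
for all $j$, all $\x\in\X$ and all $\theta,h\in\R^p$. Given $\delta\in(0,1]$, choose a set $\mathcal{G}_\delta$ of $O(\delta^{-p})$ points such that every point of $[0,2\pi]^p$ is within distance $\delta$ of it. Let $\eta:=(C_p+1)\Lambda\delta^4$ and define
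\begin{equation}
\label{sdp}
\left\{\begin{array}{rl}
\Phi_\delta(\x):=\displaystyle\min_t&t+\eta\\
\mbox{s.t.}&t-T_{j,\theta}(\x,h)+C_p\Lambda|h|^4\in\Sigma[h]_4\quad\forall j,\ \forall\theta\in\mathcal{G}_\delta.
\end{array}\right.
\end{equation}

\begin{theorem}
\label{phidelta}
For every polynomial $g$ one has $\Phi\leq\Phi_\delta\leq\Phi+\eta$ on $\X$.
\end{theorem}

\begin{proof}
By (\ref{taylor}), the polynomial $\Phi(\x)-T_{j,\theta}(\x,h)+\Lambda|h|^4$ is nonnegative on $\R^p$. By Lemma \ref{cubic}, $t=\Phi(\x)$ is feasible in (\ref{sdp}). Conversely, let $t$ be feasible. Each $\y\in\Y$ equals $\psi_j(\theta+h)$ for some $j$, some $\theta\in\mathcal{G}_\delta$ and some $|h|\leq\delta$. Hence $t\geq T_{j,\theta}(\x,h)-C_p\Lambda\delta^4\geq g(\x,\y)-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take the largest $\delta\leq1$ with $\eta\leq\epsilon$, and let $\bS:=\{\x\in\X:\Phi_\delta(\x)\leq0\}$. By Theorem \ref{phidelta}, $\K_{-\epsilon}\subseteq\bS\subseteq\K_0$. A point of $\X$ lies in $\bS$ exactly when $t=-\eta$ is feasible in (\ref{sdp}). There are $O(\epsilon^{-p/4})$ constraints in (\ref{sdp}). Each is expressed by one Gram matrix of order $\binom{p+2}{2}$ and by equations that are affine in $\x$. The box $\X$ adds $2n$ blocks of order one.
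\end{proof}

\subsection{A norm inequality for factorizations}
\label{pairs}
Equip $U:=[-1,1]^4$ and $V:=[-1,1]$ with their uniform probability measures, and $\R^4$ with Lebesgue measure. For $u\in U^k$ and $v\in V^k$ put $u\cdot v:=\sum_{i=1}^kv_iu_i\in\R^4$.

\begin{defn}
A {\it $k$-pair} with parameter $\lambda>0$ consists of a probability space $\Omega$ and two square-integrable maps
\[A:\Omega\times U^k\times\R^4\to\Sym^N_+,\qquad B:\Omega\times V^k\times\R^4\to\Sym^N_+,\]
where $N$ is arbitrary. Its {\it profile} is the function on $\R^4$ given by
\[\phi(h):=\int\big\langle A(\omega,u,s),\,B(\omega,v,s+h+\lambda\,u\cdot v)\big\rangle\,d\omega\,du\,dv\,ds.\]
\end{defn}

\begin{theorem}
\label{lifting}
For every $k\geq1$ there are a finite set $\Gamma_k\subset\Q^4$ and a constant $c_k>0$ with the following property. If the profile of a $k$-pair with parameter $\lambda$ satisfies $|\phi-M|\leq c_k$ on $\Gamma_k$, then
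\[\Vert A\Vert\,\Vert B\Vert\geq c_k\,\lambda^{(k-1)/2}.\]
\end{theorem}

Neither $\Gamma_k$ nor $c_k$ depends on $N$ or $\lambda$. The proof uses a version of the classical smoothing property of the Radon transform. For a function $G$ whose last argument is $s\in\R^4$, write $G_z(\cdot,s):=G(\cdot,s+z)$.

\begin{lemma}
\label{smooth}
Let $G$ be a square-integrable matrix-valued function on $\Omega\times V^k\times\R^4$, and put
\[G'(\omega,u,s):=\int_{V^k}G(\omega,v,s\pm\lambda\,u\cdot v)\,dv.\]
Let $\cD$ be a finite linear combination of translations of $\R^4$ that annihilates all polynomials of degree at most $k$. Then
\[\Vert G'\Vert\leq\Vert G\Vert,\qquad\Vert\cD G'\Vert\leq C\lambda^{-k/2}\Vert G\Vert,\]
where $C$ depends only on $\cD$ and $k$. The same holds with the roles of $U$ and $V$ exchanged.
\end{lemma}

\begin{proof}
The first bound is Jensen's inequality. For $\xi\in\R^4\setminus\{0\}$, let $\mathcal{T}_\xi:L_2(V)\to L_2(U)$ be the integral operator with kernel $\exp(\pm i\lambda v\langle\xi,u\rangle)$. Some coordinate of $\xi$ has modulus at least $|\xi|/2$, so the random variable $\lambda\langle\xi,u\rangle$ has density at most $1/(\lambda|\xi|)$. Plancherel's theorem on $\R$ then gives
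\[\Vert\mathcal{T}_\xi\Vert_{\rm op}^2\leq\frac{\pi}{\lambda|\xi|}.\]
The Fourier transform in $s$ turns $G\mapsto\cD G'$ into the family of operators $m(\xi)\,\mathcal{T}_\xi^{\otimes k}$, where $m$ is the symbol of $\cD$. This symbol is bounded and vanishes to order $k+1$ at $0$, so $|m(\xi)|\leq C|\xi|^{k/2}$. The second bound follows from Plancherel's theorem on $\R^4$. Exchanging $U$ and $V$ replaces $\mathcal{T}_\xi$ by its transpose, which has the same norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lifting}]
Every profile satisfies $\phi\leq\Vert A\Vert\Vert B\Vert$. So for $k=1$ we may take $\Gamma_1=\{(0,0,0,1)\}$ and $c_1=1/2$.

Suppose the statement holds for $k$ and fails for $k+1$. Exhausting $\Q^4$ by finite sets, we obtain a sequence of $(k+1)$-pairs along which
\begin{equation}
\label{sequence}
\phi(h)\to M(h)\quad\forall\,h\in\Q^4,\qquad\lambda^{-k/2}\Vert A\Vert\Vert B\Vert\to0.
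\end{equation}
We omit the index of the sequence, on which $\Omega$, $N$ and $\lambda$ may depend. No constant below depends on this index. We shall build $k$-pairs with nearly the same profile, whose first factor is smaller by a factor of order $\lambda^{-1/2}$.

\smallskip
{\it Step 1: removing one coordinate.} Let $\Omega':=\Omega\times V$, with points $\omega'=(\omega,v_{k+1})$, and regard $B$ as a function on $\Omega'\times V^k\times\R^4$. From now on $u\in U^k$ and $v\in V^k$. Define two positive semidefinite functions on $\Xi:=\Omega'\times U^k\times\R^4$ by
\begin{align*}
A'(\omega',u,s)&:=\int_UA\big(\omega,(u,u_{k+1}),s-\lambda v_{k+1}u_{k+1}\big)\,du_{k+1},\\
B'(\omega',u,s)&:=\int_{V^k}B(\omega',v,s+\lambda\,u\cdot v)\,dv.
\end{align*}
A translation of the variable $s$ shows that
\begin{equation}
\label{correlation}
\int_\Xi\langle A'_z,B'_h\rangle=\phi(h-z),\qquad z,h\in\R^4.
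\end{equation}

The set $Z:=\{z\in\N^4:\sum_iz_i\leq k\}$ contains $0$ and is unisolvent for polynomials of degree at most $k$. Let $(\ell_z)_{z\in Z}$ be its Lagrange polynomials, and put
\[\cD_hG:=G_h-\sum_{z\in Z}\ell_z(h)\,G_z.\]
This operator annihilates polynomials of degree at most $k$. Apply Lemma \ref{smooth} to $A'$ with one coordinate, and to $B'$ with $k$ coordinates. We get $\Vert A'\Vert\leq\Vert A\Vert$ and
\begin{equation}
\label{gains}
\Vert\cD_hA'\Vert\leq C_h\lambda^{-1/2}\Vert A\Vert,\qquad\Vert\cD_hB'\Vert\leq C_h\lambda^{-k/2}\Vert B\Vert.
\end{equation}

\smallskip
{\it Step 2: the new factor.} Let $d=(0,0,0,\tau)$, where the rational number $\tau\in(0,1]$ will be fixed in Step 4 in terms of $k$ only. Put
\[P:=\sum_{z\in Z}|\ell_z(d)-\ell_z(0)|\,A'_z,\qquad H:=|\cD_dA'|.\]
Since
\[A'_d-A'_0=\cD_dA'+\sum_{z\in Z}(\ell_z(d)-\ell_z(0))\,A'_z,\]
Lemma \ref{roots} applies at almost every point of $\Xi$. It gives measurable $W_0,W_1,E,F$ with
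\begin{gather*}
W_0W_0^T=A'_0,\qquad W_1W_1^T=A'_d,\qquad W_0-W_1=E+F,\\
EE^T\preceq P,\qquad FF^T\preceq H.
\end{gather*}
Define $A'':=\frac12FF^T$. The Frobenius norm is monotone on $\Sym^N_+$, so (\ref{gains}) yields
\begin{equation}
\label{small}
\Vert A''\Vert\leq\Vert H\Vert\leq C_d\,\lambda^{-1/2}\Vert A\Vert.
\end{equation}
For $h\in\R^4$, consider the seminorm $[W]_h:=\big(\int_\Xi\langle WW^T,B'_h\rangle\big)^{1/2}$. The maps $A''$ and $B$ form a $k$-pair over $\Omega'$ with parameter $\lambda$, and its profile is $\phi''(h)=\frac12[F]_h^2$.

\smallskip
{\it Step 3: the cross term is small.} Let
\[\beta(h):=\int_\Xi\langle W_0W_1^T,B'_h\rangle.\]
This is the inner product of $W_0$ and $W_1$ associated with $[\,\cdot\,]_h$. By (\ref{correlation}), $[W_0]_h^2=\phi(h)$ and $[W_1]_h^2=\phi(h-d)$. Hence
\begin{equation}
\label{cs}
\beta(h)^2\leq\phi(h)\,\phi(h-d).
\end{equation}
In particular $\beta$ stays bounded on $Z$. After passing to a subsequence, it converges on $Z$. Next,
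\[\Vert W_0W_1^T\Vert^2=\int_\Xi\langle W_0^TW_0,W_1^TW_1\rangle\leq\Vert A'_0\Vert\,\Vert A'_d\Vert\leq\Vert A\Vert^2.\]
So (\ref{gains}) and (\ref{sequence}) give, for every fixed $h$,
\[\Big|\beta(h)-\sum_{z\in Z}\ell_z(h)\beta(z)\Big|\leq\Vert A\Vert\,\Vert\cD_hB'\Vert\leq C_h\lambda^{-k/2}\Vert A\Vert\Vert B\Vert\to0.\]
Therefore $\beta$ converges pointwise to a polynomial $\beta^*$. By (\ref{cs}), the inequality $\beta^*(h)^2\leq M(h)M(h-d)$ holds on $\Q^4$, and by continuity on $\R^4$. Lemma \ref{twopoints} gives $|\beta^*(h)|\leq C\tau|h|^3$.

\smallskip
{\it Step 4: the profile is nearly preserved.} For $h\in\Gamma_k$ we have
\begin{align*}
\lim\,[W_0-W_1]_h^2&=M(h)+M(h-d)-2\beta^*(h)=2M(h)+O(\tau),\\
\limsup\,[E]_h^2&\leq\sum_{z\in Z}|\ell_z(d)-\ell_z(0)|\,M(h-z)=O(\tau).
\end{align*}
The second line uses $EE^T\preceq P$ and (\ref{correlation}). The implied constants depend only on $k$. As $F=(W_0-W_1)-E$, the triangle inequality gives
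\[\limsup|\phi''(h)-M(h)|\leq C'\sqrt\tau,\qquad h\in\Gamma_k,\]
with $C'$ depending only on $k$. Fix $\tau$ so that $C'\sqrt\tau<c_k$. Far enough along the subsequence, the induction hypothesis applies to $(A'',B)$. Together with (\ref{small}) it gives
\[c_k\lambda^{(k-1)/2}\leq\Vert A''\Vert\Vert B\Vert\leq C_d\,\lambda^{-1/2}\Vert A\Vert\Vert B\Vert.\]
This contradicts (\ref{sequence}).
\end{proof}

\subsection{The lower bound}
\label{lower}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Here constants depend only on $\Y$ and $D$. Since $\Y$ has dimension $p$, its image under some coordinate projection on $\R^p$ has nonempty interior. So there is an affine map $\chi:\R^q\to\R^p$ with $\chi(\Y)\supseteq[-1,1]^p$. Let $k:=p-4$ and write the points of this cube as $(v,z)\in V^k\times[-1,1]^4$. By semi-algebraic choice, pick $\y(v,z)\in\Y$ with $\chi(\y(v,z))=(v,z)$.

Let $\gamma:=1/(2p)$. For $(u,s)\in U^k\times[-\gamma,\gamma]^4$ consider the nonnegative quartic
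\[Q_{u,s}(v,z):=M(z-s-\gamma\,u\cdot v).\]
Fix $a>0$ so small that all coefficients of all the polynomials $a\,Q_{u,s}\circ\chi$ have modulus at most $1/4$. For $\epsilon\leq1/4$, let $\x(u,s)$ be the coefficient vector of $-\epsilon-a\,Q_{u,s}\circ\chi$. It belongs to $\K_{-\epsilon}\cap\frac12\X$.

Now let $\bS\supseteq\K_{-\epsilon}\cap\frac12\X$ have a description of size $\sigma$, and suppose that $\Phi\leq\epsilon$ on $\bS$. By Lemma \ref{factor}, the bounded function
\[\Psi:=\epsilon-g(\x(u,s),\y(v,z))=2\epsilon+a\,M(z-s-\gamma\,u\cdot v)\]
is a sum $\sum_{i=0}^R\Psi_i$, where $\Psi_i\geq0$ has a semidefinite factorization of order $N_i$. We use Lebesgue measure in $s$ and $z$. Apply Lemma \ref{rescale} to each $\Psi_i$ and place the resulting factors on a block diagonal. Outside null sets of $(u,s)$ and of $(v,z)$, this gives $\Psi=\langle A(u,s),B(v,z)\rangle$ with
\begin{equation}
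\label{cost}
\Vert A\Vert\Vert B\Vert\leq\sum_{i=0}^RN_i\Vert\Psi_i\Vert\leq\sqrt{\sigma+1}\,\Big(\sum_{i=0}^R\Vert\Psi_i\Vert^2\Big)^{1/2}\leq C\sqrt{\sigma+1}.
\end{equation}
The last step holds because $\sum_i\Psi_i^2\leq\Psi^2$.

Extend $A$ and $B$ by zero to all $s,z\in\R^4$. Define $r>0$ by $r^4=2\epsilon/(ac_k)$, and set
\[\tilde A(u,s):=\frac{A(u,rs)}{a\,(2\gamma)^4},\qquad\tilde B(v,z):=B(v,rz),\qquad\lambda:=\frac{\gamma}{r}.\]
This is a $k$-pair over a one-point space $\Omega$. If $r|h|\leq1/2$ and $s\in[-\gamma,\gamma]^4$, then $s+rh+\gamma\,u\cdot v\in[-1,1]^4$, because $\gamma(k+1)\leq1/2$. For such $h$, a change of variables shows that the profile is
\[\phi(h)=\frac{2\epsilon+aM(rh)}{a\,r^4}=M(h)+c_k.\]
The discarded null sets do not affect this integral, since both $(u,s)$ and $(v,s+rh+\gamma\,u\cdot v)$ have absolutely continuous distributions. For $\epsilon$ small, all $h\in\Gamma_k$ satisfy $r|h|\leq1/2$. Then Theorem \ref{lifting} and (\ref{cost}) give
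\[c_k\,(\gamma/r)^{(k-1)/2}\leq\Vert\tilde A\Vert\Vert\tilde B\Vert\leq C\,r^{-4}\sqrt{\sigma+1}.\]
Hence $\sigma+1\geq c\,r^{-(k-9)}=c'\epsilon^{-(p-13)/4}$. As $p\geq14$, the right-hand side tends to infinity when $\epsilon\to0$, and the result follows.
\end{proof}

\subsection{Consequences}

We first express the lower bound in terms of optimal values, matrix orders and certificates.

\begin{corollary}
\label{cor-lower}
Let $\Y$ and $g$ be as in Theorem \ref{main}(b). There is $c>0$ such that the following hold for all small $\epsilon>0$.

{\rm (a)} Suppose that $|\inf_{\bS}f-f^*|\leq\epsilon$ for every linear objective $f$ of norm one. Then every semidefinite description of $\bS$ has size at least $c\,\epsilon^{-(p-13)/4}$.

{\rm (b)} Every semidefinite description of an $\epsilon$-approximation satisfies $\sum_iN_i\geq c\,\epsilon^{-(p-13)/8}$.

{\rm (c)} Let $\mathcal{V}_1,\ldots,\mathcal{V}_R$ be finite-dimensional spaces of arbitrary real functions on $\Y$. Suppose that for every $\x\in\K_0$, the function $\epsilon-g(\x,\cdot)$ is a sum of squares of elements of $\bigcup_i\mathcal{V}_i$. Then $\sum_i(\dim\mathcal{V}_i)^2\geq c\,\epsilon^{-(p-13)/4}$.
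\end{corollary}

\begin{proof}
(a) Let $\kappa$ be a Lipschitz constant of $\Phi$ on $\R^n$. Every point of $\bS$ is within distance $\epsilon$ of the convex set $\K_0$, so $\Phi\leq\kappa\epsilon$ on $\bS$. Let $\x\in\K_{-2\kappa\epsilon}\cap\frac12\X$. For $\epsilon\leq1/4$, the ball of radius $2\epsilon$ about $\x$ lies in $\K_0$. If $\x$ were outside the convex set $\bS$, some linear $f$ of norm one would satisfy $\inf_\bS f\geq f(\x)\geq f^*+2\epsilon$. So $\x\in\bS$, and Theorem \ref{main}(b) applies with $2\kappa\epsilon$ in place of $\epsilon$.

(b) This follows from $\sum_iN_i^2\leq(\sum_iN_i)^2$.

(c) The points $\x\in\X$ that admit such a representation form an $\epsilon$-approximation. It is described by one Gram matrix for each $\mathcal{V}_i$ and $2n$ blocks of order one.
\end{proof}

Part (c) covers certificates with fixed nonnegative weights, such as those of Putinar and Schm\"udgen, because the square root of a weight can be absorbed in $\mathcal{V}_i$. It also covers sparse and piecewise certificates, and those with fixed denominators.

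The upper bound applies to every convex semi-algebraic body. The corresponding classical bound for polytopes is $O(\epsilon^{-(n-1)/2})$ facets \cite{dudley}.

\begin{corollary}
Let $\K\subset\R^n$, $n\geq2$, be compact, convex and semi-algebraic, with $0$ in its interior. For $\epsilon\in(0,1)$, some set $\bS$ with $(1-\epsilon)\K\subseteq\bS\subseteq\K$ has a semidefinite description of size $O(\epsilon^{-(n-1)/4})$. The implied constant depends on $\K$.
\end{corollary}

\begin{proof}
Scale $\K$ into $\X$. Let $\Y$ be the boundary of the polar body, which has dimension $n-1$, and let $g(\x,\y)=\langle\x,\y\rangle-1$. Then $\K_0=\K$ and $\K_{-\epsilon}=(1-\epsilon)\K$. Apply Theorem \ref{main}(a).
\end{proof}

\begin{remark}
\label{grid}
For comparison, let $g$ be as in Theorem \ref{main}(b), and suppose that a discretized set $\{\x\in\X:g(\x,\y_i)\leq t,\ i=1,\ldots,R\}$ is an $\epsilon$-approximation. It contains the constant polynomial $-\epsilon$, so $t\geq-\epsilon$. It must exclude the polynomials $2\epsilon-a|\chi(\y)-w|^2$ for $w\in[-1,1]^p$, where $\chi$ is as in \S\ref{lower} and $a>0$ is small and fixed. Hence every such $w$ is within distance $\sqrt{3\epsilon/a}$ of some $\chi(\y_i)$. This forces $R\geq c\,\epsilon^{-p/2}$.
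\end{remark}

\section{Conclusion}

For a polynomial constraint that is affine in the decision variables, over a compact semi-algebraic index set of dimension $p$, the smallest semidefinite approximation of accuracy $\epsilon$ has $\epsilon^{-p/4+O(1)}$ entries in the worst case. Certificates of degree four on a mesh attain this exponent. Higher degrees, larger blocks and other choices of auxiliary variables can lower it by at most $13/4$.

Some questions remain open. We have not determined the additive constant, and the lower bound gives nothing for $p\leq13$. If a description is measured by $\sum_iN_i$ rather than by its number of entries, our results only place the exponent between $(p-13)/8$ and $p/4$. Finally, the lower bound concerns one formulation that serves all objectives. It does not apply to exchange or cutting-plane methods, which adapt to a given $f$.

\end{document}
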